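# Universal Quantized Networks Are Memory-Optimal: A Solovay–Kitaev Theorem for Analytic Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a real-analytic activation function and a finite, symmetric weight alphabet containing zero. We prove that the resulting networks obey a dichotomy. Either some Lipschitz function cannot be approximated by them at all, or their minimax error on Lipschitz functions is of order $(W^2L)^{-1}$ for all widths $W\ge C$ and depths $L\ge C\log W$. Up to a constant, no code with as many bits does better. The second alternative holds for tanh, the logistic function, softplus, GELU, SiLU, and the sine, with all weights and biases in $\{-1,0,1\}$. The result rests on a depth-precision tradeoff. A layer with arbitrary real weights can be simulated to $n$ bits by $O(n)$ layers over the alphabet, although these layers may be unable even to copy a signal exactly. For piecewise linear activations the dichotomy is false.

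## 1 Introduction

This paper asks whether the memory optimality of quantized deep networks depends on the ReLU. Ou, Schenkel, and Bölcskei [1] showed that ReLU networks can exchange weight precision for depth at a constant-factor cost in memory. They deduced that a few bits per weight suffice to approximate Lipschitz functions with the optimal number of bits. Their argument uses the fact that ReLU layers copy and rescale signals without error. A tanh layer distorts every signal. The usual remedy is to scale the signal down by a tiny weight and back up by a huge one, which a finite alphabet forbids. To our knowledge, it was not known whether ternary tanh networks of bounded width can even approximate the identity arbitrarily well.

The main contribution is that, for analytic activations, *universality implies memory optimality* (Theorem 5.1). The hypothesis contains no rate and no bound on width or depth. The conclusion is the information-theoretically optimal rate, already at bounded width. This parallels the Solovay–Kitaev theorem [2], by which every universal, inverse-closed set of quantum gates is efficient up to polylogarithmic factors. In the quantum setting, optimal word length is known for particular gate sets [3]. Here it follows for every universal pair of activation and alphabet.

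There are three technical contributions. The first is a depth-precision tradeoff for analytic activations (Theorem 4.1). Signals are kept exponentially small, and reference neurons cancel the operating points. The unknown gain of the activation then becomes a common factor that can be compensated. The second is a method for applying an analytic function to $W\ge n$ signals, with $n$-bit accuracy, in width $O(W)$ and depth $O(n)$. It expands the function in the distorted monomials that the network actually produces. This makes the tradeoff memory-preserving for wide networks with smooth activations. The third is a calibration procedure that removes the distortion of the input and the output, using universality alone.

Rates over a fixed alphabet were known for the ReLU and for quadratic activations [1, 4, 5]. For general smooth activations, the constructions in [6] use a number of bits per weight that grows with the accuracy, and those in [7, 8] use unbounded real weights. The bit and magnitude bounds in [9, 10] concern purpose-built activations. Cai [11] proved that compositions of finitely many suitably chosen flow maps are universal. Soltanalian [12] studies low-bit residual computations over a fixed time horizon, where the error is of first order in the inverse depth.

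Several ingredients are borrowed. Linearizing an activation, and multiplying by means of second differences, are classical devices [7, 13]. The digit-by-digit evaluation of a weight matrix is from [1, Appendix F]. The evaluation tree in Appendix B.4 is Estrin's [14].

The alphabet is fixed throughout, and our constants depend on it in a non-explicit way. As in [1], only weights and biases are quantized, and signals are real numbers.

*Notation.* We write $\rho(x)=\max\{x,0\}$, $\log$ for the logarithm to base 2, and $\|\cdot\|$ for the maximum norm. Clipping is denoted by $[y]_\alpha^\beta=\max\{\alpha,\min\{\beta,y\}\}$, and $[y]=[y]_{-1}^1$. For the maps $w$, $F$, and $\tilde\sigma$ below, superscripts denote iteration. "Analytic on a compact set" means analytic on a neighborhood of it. Constants may depend on $\sigma$, $\mathbb A$, $d$, and, where they occur, $\tau$ and $R$. They never depend on width, depth, or accuracy.

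### 1.1 Definitions and organization of the paper

Let $H^1$ be the set of 1-Lipschitz functions $f:[0,1]\to[-1,1]$. Except in Example 2.6, $\sigma:\mathbb R\to\mathbb R$ is real-analytic. An *alphabet* is a finite set $\mathbb A\subset\mathbb R$ with $0\in\mathbb A=-\mathbb A$.

**Definition 1.1.** A *network* of depth $L$ is a composition of $L$ affine maps, with $\sigma$ applied coordinatewise between consecutive maps, and with all matrix entries and biases in $\mathbb A$. Its width is the largest dimension that occurs. The set $\mathcal R^\sigma_{\mathbb A}(d;W,L)$ consists of the functions $\mathbb R^d\to\mathbb R$ realized with width at most $W$ and depth at most $L$. We omit $d$ when $d=1$.

**Definition 1.2.** The *minimax error* is
$$\mathcal A(W,L)=\sup_{f\in H^1}\ \inf_{g\in\mathcal R^\sigma_{\mathbb A}(W,L)}\|f-g\|_{L^\infty([0,1])}.$$
The pair $(\sigma,\mathbb A)$ is *universal* if every $f\in H^1$ is a uniform limit of networks of unrestricted width and depth.

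Section 2 gives the lower bound and identifies the obstructions to universality. Section 3 develops computation with small signals. Section 4 proves the depth-precision tradeoff, and Section 5 combines these results into the dichotomy. The longer proofs are in the appendices.

## 2 Lower Bounds and Obstructions

We begin with the counting bound, as in [1, Section 2].

**Proposition 2.1.** *There is a $c>0$ such that $\mathcal A(W,L)\ge c(W^2L)^{-1}$ for all $W,L$.*

*Proof.* There are fewer than $2^M$ networks for some integer $M=O(W^2L)$. Consider the $2^M$ functions that vanish at $0$ and have slope $\pm1$ on each of $M$ equal subintervals. They belong to $H^1$ and have mutual distances at least $2/M$. Two of them share a best approximant, so $\mathcal A(W,L)\ge1/M$. ∎

Let $\Gamma$ be the set of values $g(0)$ of all networks $g$. Setting the first matrix of $g$ to zero gives a *generator* for $g(0)$. A generator ignores its input and can therefore be started in any layer of another network.

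**Lemma 2.2.** *Either $\Gamma$ is dense in $\mathbb R$, or it meets every bounded interval in a finite set.*

*Proof.* Let $\Gamma_0$ be the additive group generated by the numbers $a\sigma(c)$ with $a\in\mathbb A$ and $c\in\Gamma$. Inspecting the last layer of a network gives $\Gamma\subseteq\mathbb A+\Gamma_0$. Running generators in parallel, so that they end in the same layer, gives the reverse inclusion. A subgroup of $\mathbb R$ is either dense or cyclic. ∎

**Definition 2.3.** The pair $(\sigma,\mathbb A)$ is *nondegenerate* if

1. $\sigma$ is not affine,
2. $\Gamma$ is dense, and
3. for all $\ell\in\mathbb N$ and $\eta>0$, the networks of depth at least $\ell$ with $|g|<\eta$ on $[0,1]$ separate the points of $[0,1]$.

For example, let $\mathbb A=\{-1,0,1\}$. Then $\sigma(x)=x^2$ violates the second condition. The activation $\sigma(x)=x+\sin(2\pi x)+\sqrt2$ violates only the third, because $g(1)-g(0)$ is always an integer.

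**Proposition 2.4.** *Every universal pair is nondegenerate.*

*Proof.* The first condition is clear. Approximating constants and applying Lemma 2.2 gives the second.

For the third, fix $a\in\mathbb A\setminus\{0\}$ and put $\tilde\sigma=a(\sigma-\sigma(0))$. Composition with $\tilde\sigma$ adds one layer of two neurons to a network. The iterate $G=\tilde\sigma^\ell$ is analytic and nonconstant, and $G(0)=0$. Given $x\ne y$, choose $0<t\le|x-y|$ with $G(t)\ne0$ and $|G|<\eta$ on $[-2t,2t]$. If a network $g$ is close enough to $z\mapsto\min\{t,|z-x|\}$, then $G\circ g$ separates $x$ from $y$ and has modulus less than $\eta$. ∎

Nondegeneracy is easy to check in practice.

**Proposition 2.5.** *Let $1\in\mathbb A$ and $\sigma(1)-\sigma(0)<1$. Suppose that $\sigma$ is strictly increasing and $\sigma'$ is strictly monotone on $[0,5/4]$. Then $(\sigma,\mathbb A)$ is nondegenerate.*

*Proof.* The function $\tilde\sigma=\sigma-\sigma(0)$ maps $[0,1]$ increasingly into $[0,1)$. The numbers $\tilde\sigma^k(1)$ thus form a strictly decreasing sequence in $\Gamma\cap[0,1]$. By Lemma 2.2, $\Gamma$ is dense.

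Take a small $c\in\Gamma\cap(0,1/4)$, and let $\ell$ exceed the depth of a generator for $c$. The network
$$x\mapsto\sigma(\tilde\sigma^\ell(x)+c)-\sigma(\tilde\sigma^\ell(x))$$
is strictly monotone on $[0,1]$. Its modulus is $O(c)$, uniformly in $\ell$. ∎

The hypotheses hold for tanh, arctan, the sine, and the logistic function, which are strictly concave on $[0,5/4]$. They also hold for softplus, GELU, and SiLU, which are strictly convex there.

For nonsmooth activations, universality does not guarantee efficiency.

**Example 2.6.** Let $q_1=2$, $q_{j+1}=2^{2^{q_j}}$, and $\theta=\sum_j1/q_j$. Take $\sigma=\rho+\theta$ and $\mathbb A=\{-1,0,1\}$. For $c$ in the dense group $\mathbb Z+\theta\mathbb Z$, networks can form all signed sums of the functions $c$ and $\rho(x-c)$ on $[0,1]$. The pair is therefore universal.

However, $g(0)$ always has the form $p+q\theta$ with integers $p$ and $|q|\le(W+1)^L$. Fix $W$ and let $L=2^{q_j/2}$ with $j$ large. Then $g(0)$ is within $1/(4q_j)$ of $q_j^{-1}\mathbb Z$. The constant target $1/(2q_j)$ shows that $\mathcal A(W,L)\ge1/(8\log L)$.

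## 3 Computing with Small Signals

In Sections 3 and 4 and in the appendices, $(\sigma,\mathbb A)$ is nondegenerate and $a\in\mathbb A\setminus\{0\}$ is fixed. We first build four imperfect components.

**Lemma 3.1.** *There are numbers $\lambda\in(0.6,0.64)$, $\mu=2\lambda$, and $r,r'>0$, and four gates with the properties below. Each gate consists of two layers of neurons $a\sigma(c+\cdot)$, $c\in\Gamma$, combined with integer coefficients.*

1. *The wire $w$ satisfies $w(s)=\lambda s+O(s^2)$ and $|w(s)|\le|s|$ on $[-r,r]$. Moreover,*
$$w^T(s)=\lambda^T\bigl(\varphi(s)+O(\lambda^T)\bigr),\qquad|s|\le r,\tag{1}$$
*where $\varphi$ is analytic and strictly increasing on $[-r,r]$, with $\varphi(0)=0$.*
2. *The multiplier is $Q(s,t)=st\,V(s,t)$, where $V$ is analytic near $(0,0)$ and $V(0,0)\ne0$.*
3. *The comparator $F$ is an increasing self-map of an interval $[e_-,e_+]\subset(-r,r)$. Its only fixed points there are $e_-<0<e_+$, and $F'(0)=\mu$, $F'(e_\pm)<1$. Moreover,*
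$$F^T(\mu^{-T}z)=\psi\bigl(z+O(\mu^{-T})\bigr),\qquad|z|\le2r',\tag{2}$$
*where $\psi$ is analytic on $[-3r',3r']$, with $\psi(0)=0$ and $\psi'>0$.*
4. *The source outputs a constant $s_0$ with $0<|s_0|<r$.*

*Proof.* See Appendix A.1. ∎

**Definition 3.2.** A *stage* is a matrix with entries in $\{0,\pm1,\pm2\}$, followed by gates acting on disjoint sets of coordinates. Its outputs are the gate outputs. A *circuit* of length $T$ is a composition of $T$ stages. Its width is the largest number of coordinates that occurs.

**Proposition 3.3.** *There is an injective analytic curve $u:[0,1]\to(-r,r)^\kappa$ with the following property. Fix an integer $K'$. For every circuit $\mathcal C$ with width $W$, length $T$, $d\kappa$ inputs, and one output, the function*
$$x\mapsto K'\,\mathcal C(u(x_1),\dots,u(x_d))$$
*is realized on $[0,1]^d$ by a network of width $O(W)$ and depth $2T+O(1)$.*

*Proof.* See Appendix A.2. ∎

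Next we describe the computations to be simulated. Fix an analytic function $\tau:\mathbb R\to\mathbb R$, for instance $\tau=\sigma$, and a number $R>0$.

**Definition 3.4.** A *program* of width $W$ and length $L$ is a sequence of steps $P_1,\dots,P_L$ between spaces of dimension at most $W$. Each step is one of the following:

- an affine map with real coefficients,
- the coordinatewise product of two vectors,
- the coordinatewise application of $\rho$,
- the coordinatewise application of $\tau$, called a *$\tau$-step*.

An *$n$-bit run* on input $x$ is any sequence $x^{(0)},\dots,x^{(L)}$ with
$$\|x^{(0)}-x\|\le2^{-n},\qquad\|x^{(l)}-P_l(x^{(l-1)})\|\le2^{-n}.$$
The program is *$n$-bounded* on a set of inputs if two conditions hold. First, $W$, all coefficients, and all entries of all $n$-bit runs have modulus at most $2^n$. Second, in these runs the inputs of $\tau$-steps lie in $[-R,R]$.

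An $n$-bounded program is $n'$-bounded for every $n'\ge n$. A coordinate can be carried through a product as $x\cdot1$, and through $\rho$ as $\rho(x)-\rho(-x)$. Programs without $\tau$-steps can therefore be run in parallel, and they can form minima, moduli, and clippings, all at constant overhead.

**Proposition 3.5.** *For every $n\in\mathbb N$ there is a scale $\delta>0$ with the following properties.*

*(a) Let $P$ be a step of width $W\le2^n$ with coefficients bounded by $2^n$. Some circuit of width $O(W)$ and length $O(n)$ maps $\delta x$ to $\delta x'$, where $\|x'-P(x)\|\le2^{-n}$, whenever $\|x\|\le2^n$. For a $\tau$-step, the width is $O(W+n)$ and the range is $\|x\|\le R$.*

*(b) There are two circuits of bounded width and length $O(n)$. The first maps $s\in[-r,r]$ to $\delta y$ with $|y-\varphi(s)|\le2^{-n}$. The second maps $\delta z$, for $|z|\le r'$, to a number within $2^{-n}$ of $\psi(z)$.*

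*Proof.* See Appendix B. ∎

Small signals can thus be processed almost exactly. The input, however, arrives distorted by $\varphi\circ u$, and the output leaves distorted by $\psi$. The next result lets a program undo both distortions.

**Proposition 3.6.** *Fix an analytic function $f$ on a compact interval $X$ and an injective analytic curve $U:[0,1]\to\mathbb R^\kappa$. Let $W\ge2$ and $m\ge\log W$. For each of the maps*
$$\text{(a)}\quad x\mapsto f(x)\ \ (x\in X),\qquad\qquad\text{(b)}\quad U(x)\mapsto x\ \ (x\in[0,1]),$$
*there is a $Cm$-bounded program without $\tau$-steps, of width $O(W)$ and length $O(m/\log W)$, all of whose $Cm$-bit runs compute the map to within $2^{-m}$. The constants depend only on $f$, $X$, and $U$.*

*Proof.* See Appendix C. ∎

## 4 Depth-Precision Tradeoff

We can now replace an $n$-bit computation with real weights by a network over $\mathbb A$.

**Theorem 4.1.** *Let $P$ be a program with width $W\ge2$, length $L$, and one output, which is $n$-bounded on $[0,1]^d$. Put $W'=W+n$ if $P$ contains $\tau$-steps, and $W'=W$ otherwise. Then there is a network*
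$$g\in\mathcal R^\sigma_{\mathbb A}\Bigl(d;\ CW',\ Cn\Bigl(L+\frac n{\log W}\Bigr)\Bigr)$$
*such that, for every $x\in[0,1]^d$, the output $y$ of some $n$-bit run of $P$ on $x$ satisfies $|g(x)-[y]|\le2^{-n}$.*

*In particular, if all $n$-bit runs approximate a function $f:[0,1]^d\to[-1,1]$ to within $\varepsilon$, then $\|g-f\|_{L^\infty([0,1]^d)}\le\varepsilon+2^{-n}$.*

*Proof.* Let $U$ be obtained by applying $\varphi$ to each coordinate of $u$. This curve is analytic and injective. Choose an integer $K'$ with $[-2/K',2/K']\subseteq\psi([-r'/2,r'/2])$. Concatenate the following programs:

1. $d$ parallel copies of the program in Proposition 3.6(b), recovering $x_i$ from $U(x_i)$;
2. $P$, followed by clipping to $[-1,1]$;
3. the program in Proposition 3.6(a) for $y\mapsto\psi^{-1}(y/K')$ on $[-2,2]$.

In the first and third parts, take $m=n+C'$ with $C'$ a large constant. The concatenation has width $O(W)$ and length $O(L+n/\log W)$. It is $n'$-bounded, and Proposition 3.6 applies to its $n'$-bit runs, when $n'$ is a sufficiently large constant multiple of $n$.

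Apply Proposition 3.5 with $n'$ in place of $n$. Part (b) converts $u(x_i)$ into an approximation of $\delta U(x_i)$. By induction over the steps, the circuits of part (a) then carry $\delta$ times an $n'$-bit run of the concatenated program. The portion belonging to $P$ is an $n$-bit run on $x$. Call its output $y$.

Finally, apply the second circuit of part (b) and multiply by $K'$. The result is $[y]+O(2^{-m})$, which is within $2^{-n}$ of $[y]$ for large $C'$. The whole circuit has width $O(W')$ and uses $O(n)$ stages per step. Proposition 3.3 completes the proof. ∎

A network with $n$-bit weights, width $W$, and depth $L$ occupies on the order of $W^2Ln$ bits. The network $g$ occupies $O(W^2Ln)$ bits as well, provided that $n=O(L\log W)$ and, in the presence of $\tau$-steps, $n=O(W)$. With $\tau=\sigma$, this is the counterpart of [1, Proposition 4.1] for wide $\sigma$-networks with bounded pre-activations. We do not know whether the term $n^2/\log W$, which pays for calibration, can be removed.

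The extra width for $\tau$-steps can be exchanged for depth. Replace each such step by $W$ copies of the program in Proposition 3.6(a), with width parameter 2. This gives width $O(W)$ and depth $O(Ln^2)$. Hence every fixed real-weight $\sigma$-network with values in $[-1,1]$ on the cube is $\varepsilon$-approximated over $\mathbb A$ at bounded width and depth $O(\log^2(1/\varepsilon))$.

For ReLU networks, no condition on the signals is needed.

**Corollary 4.2.** *Let $f$ be realized by a ReLU network with $d$ inputs, width $W\ge2$, depth $L$, and real weights and biases in $[-1,1]$. Then $[f]$ is within $W^{-L}$, uniformly on $[0,1]^d$, of an element of $\mathcal R^\sigma_{\mathbb A}(d;CW,CL^2\log W)$.*

*Proof.* The ReLU network is a program of length $2L-1$ whose exact signals are bounded by $(W+1)^L$. Its affine steps are $W$-Lipschitz. An $n$-bit run therefore deviates from the exact run by at most $2LW^L2^{-n}$. Apply Theorem 4.1 with $n=\lceil5L\log W\rceil$. ∎

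## 5 The Dichotomy

We use the following result of Ou, Schenkel, and Bölcskei [1, Theorem 3.1]. There are absolute constants $C_*,D_*$ such that, for $W,L\ge D_*$, ReLU networks of width $W$ and depth $L$ with weights and biases in $[-1,1]$ have minimax error on $H^1$ at most
$$C_*(W^2L^2\log W)^{-1}.\tag{3}$$

**Theorem 5.1.** *Let $\sigma:\mathbb R\to\mathbb R$ be real-analytic, and let $\mathbb A\subset\mathbb R$ be finite with $0\in\mathbb A=-\mathbb A$. Exactly one of the following holds.*

1. *Some $f\in H^1$ has positive distance from the set of all networks, of all widths and depths.*
2. *There are constants $c,C>0$ such that*
$$\frac c{W^2L}\le\mathcal A(W,L)\le\frac C{W^2L}\qquad\text{for all }W\ge C\text{ and }L\ge C\log W.$$

*The second alternative holds if and only if $(\sigma,\mathbb A)$ is nondegenerate. In particular, it holds with $\mathbb A=\{-1,0,1\}$ for tanh, arctan, the sine, the logistic function, softplus, GELU, and SiLU.*

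*Proof.* The two alternatives exclude each other. If the first fails, the pair is universal, and hence nondegenerate by Proposition 2.4. It remains to derive the second alternative from nondegeneracy. The lower bound is Proposition 2.1.

For the upper bound, let $C_2\ge1$ be the constant in Corollary 4.2, and set
$$W_0=\lfloor W/C_2\rfloor,\qquad L_0=\Bigl\lfloor\sqrt{L/(C_2\log W)}\Bigr\rfloor.$$
If $C$ is large, then $W_0,L_0\ge\max\{D_*,3\}$ and $\log W_0\ge\frac12\log W$. Approximate $f\in H^1$ by a ReLU network of width $W_0$ and depth $L_0$ according to (3). Clipping does not increase the error. Corollary 4.2 converts the clipped network into an element of $\mathcal R^\sigma_{\mathbb A}(W,L)$, with additional error
$$W_0^{-L_0}\le9(W_0^2L_0^2\log W_0)^{-1}.$$
Since $W_0^2L_0^2\log W_0$ is at least a constant multiple of $W^2L$, the upper bound follows. The examples are covered by Proposition 2.5. ∎

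In the second alternative, accuracy $\varepsilon$ costs $O(1/\varepsilon)$ bits. By the packing in Proposition 2.1, every code needs that many. The networks are therefore memory-optimal in the sense of [1, Definition 2.3]. The condition $L\ge C\log W$ has the same form as the boundary of the proper-quantization regime of [1] at fixed precision.

The same packing and (3) show that the memory $O(W^2L^2\log W)$ in Corollary 4.2 has optimal order for large $W,L$, whatever the method of encoding. Finally, at bounded width there are only finitely many different layers. Theorem 5.1 thus provides a finite vocabulary of analytic maps whose words approximate $H^1$ with optimal length.

## Appendix A: Proofs of Lemma 3.1 and Proposition 3.3

### A.1 Construction of the gates

Put $S=a\sigma$ and $D_c(s)=S(c+s)-S(c)$ for $c\in\Gamma$. The function $S'$ is continuous and nonconstant, and $\Gamma$ is dense. Hence $S'(c)-S'(c')$ takes arbitrarily small nonzero values for $c,c'\in\Gamma$. Some integer multiple $h$ of $D_c-D_{c'}$ therefore satisfies $\gamma:=h'(0)\in(0.78,0.8)$.

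Next choose $c\in\Gamma$ with $q:=S''(c)\ne0$, and set
$$\Pi(s,t)=D_c(s+t)-D_c(s)-D_c(t).$$
This function vanishes on both axes. It is thus $st$ times an analytic function whose value at the origin is $q$. For a large integer $K$, define
$$w=h\circ h,\qquad Q=h\circ\Pi,\qquad F(s)=2w(s)-K\,\Pi\bigl(h(s),\Pi(s,s)\bigr).$$
Then $\lambda=\gamma^2$, and Property 2 holds.

We use Koenigs' theorem [15, Theorem 8.2]. If an analytic germ $G$ fixes $0$ and $|G'(0)|\notin\{0,1\}$, there is a unique analytic germ $\chi$ with $\chi(0)=0$, $\chi'(0)=1$, and $\chi\circ G=G'(0)\chi$. By uniqueness, $\chi$ is real if $G$ is.

Let $\varphi$ be this germ for $w$. Take $r$ so small that, on $[-r,r]$, the conjugacy holds, $\varphi'$ and $h'$ are positive, and $|h(s)|\le|s|$. Then $w^T(s)=\varphi^{-1}(\lambda^T\varphi(s))$, which gives (1). As the source, take a difference $s_0=S(c)-S(c')$ with $0<|s_0|<r$.

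For the comparator, we have
$$F(s)=\mu s+O(s^2)-K\bigl(q^2\gamma s^3+O(s^4)\bigr).$$
Put $\eta=(2Kq^2\gamma)^{-1/2}$. As $K\to\infty$, the functions $F(\eta v)/\eta$ converge to $\mu v-v^3/2$, uniformly on compact subsets of $\mathbb C$. This cubic has the simple fixed points $0$ and $\pm\sqrt{2(\mu-1)}$. Its derivative at the two outer ones is $3-2\mu\in(0,1)$, and it is positive between them.

These properties persist under small $C^1$ perturbations. For large $K$, the map $F$ therefore has the stated fixed points, and they lie in $(-r,r)$. Fix such a $K$, and let $\psi$ be the inverse of the Koenigs germ $\chi$ of $F$. For small $r'$ and $|z|\le2r'$,
$$F^T(\mu^{-T}z)=\psi\bigl(\mu^T\chi(\mu^{-T}z)\bigr),$$
which gives (2). ∎

### A.2 From circuits to networks

The gates use finitely many offsets $c\in\Gamma$. Let $\ell_0$ bound the depths of their generators. For each layer $\ell\ge\ell_0$, install copies of the generators that end in layer $\ell$. Only boundedly many copies overlap. At bounded extra width, every neuron from layer $\ell_0$ on can thus receive its offset.

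Consider the networks $g$ of depth at least $\ell_0$ with $|g|<r/2$ on $[0,1]$. By nondegeneracy, the common zero set of the functions $g(x)-g(y)$ in $[0,1]^2$ is the diagonal. The ring of germs of real-analytic functions along $[0,1]^2$ is Noetherian [16]. Hence finitely many of these networks, say $g_1,\dots,g_\kappa$, already separate points.

Replace each $g_i$ by $g_i-g_i(0)$, using a negated generator. The new network has no output bias and takes values in $(-r,r)$. Equalize the depths by appending copies of the one-layer map $h$, which maps $(-r,r)$ injectively into itself. The resulting networks are the coordinates of $u$.

Now attach the circuit, merging each stage matrix with the adjacent linear combinations. Each gate has at most two inputs, and each neuron belongs to one gate or to one coordinate of $u$. Every resulting weight is therefore a bounded integer multiple of an element of $\mathbb A$. The same holds for the output weights after multiplication by $K'$. Such a weight is realized over $\mathbb A$ by duplicating its source neuron a bounded number of times. The only biases are those of the generators and those inside the $g_i$. ∎

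## Appendix B: Proof of Proposition 3.5

Let $N=C_0n$, where the integer $C_0$ is chosen last, and set $\delta=2^{-32N}$. Unless noted otherwise, errors are measured after division by $\delta$. Apart from one truncation error in B.4, each has the form $2^{O(n)-N}$, with an implied constant independent of $C_0$. The constructions need only that widths, coefficients, and signals are bounded by $2^{O(n)}$. A *round* consists of $k=8N$ stages.

### B.1 Linear maps

**Lemma B.1.** *Let $N$ be large and $W\le2^N$. Let $A$ be a real matrix with at most $W$ rows and columns and with entries bounded by $2^N$. There is a one-round circuit of width $2W$ whose output differs from $As$ by at most $2^{-2N}\|s\|$ whenever $\|s\|\le2^{-31N}$.*

*Proof.* We have $\lambda^k\le2^{-5N}$ and $\mu^k\ge2^{2N}$. Round the entries of $\lambda^{-k}A$ toward zero. This gives an integer matrix $M$ with entries of modulus less than $2^k$. Write $M=\sum_{j=1}^k2^{k-j}M_j$, where the $M_j$ have entries in $\{-1,0,1\}$. Starting from $z=0$, let stage $j$ perform
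$$(s,z)\mapsto\bigl(w(s),\ w(2z+M_js)\bigr),$$
and output the final $z$. If $w$ were exactly multiplication by $\lambda$, the output would be $\lambda^kMs$. This is within $2^{-4N}\|s\|$ of $As$.

Since $|w(t)|\le|t|$, all gate inputs are bounded by $2^kW\|s\|\le2^{9N}\|s\|$. Each gate thus departs from its linear part by $O(2^{18N}\|s\|^2)$. The errors of one stage are subsequently amplified by at most $2^{9N+1}$. Summing over the stages gives $O(2^{28N}\|s\|^2)=O(2^{-3N}\|s\|)$. ∎

Applying the lemma repeatedly to a single coordinate gives *rescaling*. Suppose that $\delta^{O(1)}\le|\alpha|,|\beta|\le\delta$ and $|x|\le2^{N-1}$. Then boundedly many rounds map $\alpha x$ to $\beta x(1+O(2^{-N}))$. To see this, move the scale monotonically, using factors of modulus in $[2^{-N},2^N]$. A round with factor 1 stores an idle coordinate, and we use such rounds to align parallel computations.

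### B.2 Conversions, affine steps, and products

Let $T$ be a sufficiently large constant multiple of $k$, so that $\lambda^T,\mu^{-T}\le\delta^2$.

For part (b), apply $w^T$ and rescale from $\lambda^T$ to $\delta$. In the other direction, rescale from $\delta$ to $\mu^{-T}$ and apply $F^T$. By (1) and (2), these produce $\delta(\varphi(s)+O(2^{-N}))$ and $\psi(z)+O(2^{-N})$, respectively.

For an affine step $x\mapsto Ax+b$, run the source followed by $T-1$ wires. This produces a known nonzero number of order $\lambda^T$. Rescale it to $\delta(1+O(2^{-N}))$. Then apply Lemma B.1, with the matrix $(A\ \ b)$, to $\delta x$ and this extra coordinate.

For a product, note that
$$Q(\delta x,\delta y)=V(0,0)\,\delta^2xy\,\bigl(1+O(\delta2^{O(n)})\bigr),$$
and rescale from $V(0,0)\delta^2$ to $\delta$.

### B.3 The ReLU

An orbit of $F$ in $(0,e_+]$ leaves a fixed neighborhood of $0$ at a geometric rate. It then reaches a fixed neighborhood of $e_+$ in bounded time, and converges to $e_+$ geometrically. The same holds on the negative side. For $T$ a large enough multiple of $k$, we therefore have
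$$|F^T(\delta x)-e_\pm|\le2^{-N}\qquad\text{whenever }2^{-N}\le\pm x\le2^N.$$
For all $|x|\le2^N$, the value $v=F^T(\delta x)$ lies in $[e_-,e_+]$.

Store one copy of $\delta x$. From a second copy, compute $v$ and then, by B.2, an approximation of $\delta H$, where
$$H=\frac{\varphi(v)-\varphi(e_-)}{\varphi(e_+)-\varphi(e_-)}\in[0,1].$$
If $|x|\ge2^{-N}$, then $H$ is within $O(2^{-N})$ of the indicator of $x>0$. Otherwise, $|xH-\rho(x)|\le2^{-N}$. A final product yields $\rho(x)$ with error $2^{O(n)-N}$.

### B.4 Analytic functions

First let $f$ be holomorphic near the closed unit disk, bounded by 1 on that disk, and real on the real axis. We evaluate $f$ on a small fixed interval.

*Step 1: the monomials.* Define
$$v_0(x)=\psi(r''x),\qquad v_{l+1}=Q(v_l,v_l),\qquad\omega_l=\lambda^{-1}v_lV(v_l,0).$$
Choose the constant $r''\in(0,r')$ so small that $v_0(x)/x$ has no zero on the closed unit disk, and all $v_l$ stay in a region where $|V|$ is bounded above and away from zero. Then $\omega_0/x$ and all $\omega_{l+1}/\omega_l^2$ are holomorphic on the disk, with moduli in $[1/E,E]$ for some constant $E\ge1$.

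For $j\ge0$, let $B_j$ be the product of those $\omega_l$ for which the $l$-th binary digit of $j$ is 1. Let $l(j)$ be the number of trailing ones of $j$. Then
$$\frac{B_{j+1}}{B_j}=\omega_0\prod_{i<l(j)}\frac{\omega_{i+1}}{\omega_i^2}=xG_j(x),\qquad E^{-l(j)-1}\le|G_j|\le E^{l(j)+1}.$$
Note that $\sum_{j<J}(l(j)+1)\le2J$ for every $J$.

*Step 2: the expansion.* Put $f_0=f$, $t_j=f_j(0)\in\mathbb R$, and $f_{j+1}=(f_j-t_j)/(xG_j)$. The maximum principle gives $|f_j|\le(2E^2)^j$ on the disk. By induction,
$$f=\sum_{j<J}t_jB_j+f_JB_J,\qquad|f_J(x)B_J(x)|\le(2E^4|x|)^J.$$
With $\beta=1/(12E^4)$, the remainder is at most $2^{-J}$ for $|x|\le3\beta$. Take $J=2^p\in[C_1n,2C_1n)$, where $C_1$ is a large constant chosen before $C_0$. Then $|t_j|\le2^{O(n)}$ for $j<J$.

*Step 3: evaluation.* Consider the stage
$$\bigl(v,(s_j)_j\bigr)\mapsto\Bigl(Q(v,v),\ \bigl(w(s_{2j})+Q(v,s_{2j+1})\bigr)_j\Bigr),\tag{4}$$
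where the sums are formed by the matrix of the following stage. It halves the length of the array $(s_j)$. For $v=v_l(x)$, its linear part in the array is $\lambda(s_{2j}+\omega_l(x)s_{2j+1})$. Starting from $v_0(x)$, the linear part of $p$ such stages is therefore $\lambda^p\sum_{j<J}s_jB_j(x)$.

*Step 4: scheduling.* Split the $W$ inputs $\delta x$, where $|x|\le2\beta$, into $n$ batches of size at most $\lceil W/n\rceil$. Rescale the inputs of batch $i$ to $\mu^{-T-i}r''x$, and start iterating $F$ in all batches simultaneously. By (2), after $T+i$ stages each signal of batch $i$ equals $v_0(x')$ for some $x'=x+O(2^{-N})$.

Using B.2, prepare one shared array approximating $(\delta t_j)_{j<J}$. Arrange for it to be ready after the first $T$ of these stages, and pass it through wires from then on. When batch $i$ is ready, each of its members copies the array and performs (4) $p$ times. The results then pass through wires until one round has elapsed since the array was ready. There is enough time because $n+p+1\le8N$.

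To bound the error, divide the array entries at stage $t$ of this round by $\delta\lambda^t$. The normalized entries are bounded by $2^{O(n)}$, and their initial errors are $2^{O(n)-N}$. Each gate adds a normalized error of at most $\delta2^{O(n)}$. Errors are amplified by at most $\prod_{l<p}(1+|\omega_l|)\le2^{O(n)}$. A final rescaling from $\delta\lambda^{8N}$ to $\delta$ thus gives $f(x)$ with error at most $2^{-J}+2^{O(n)-N}$.

At any time, at most one batch is at each level $l$ of (4), and it occupies $O(\lceil W/n\rceil J2^{-l})$ coordinates. Summing over $l$ shows that the width is $O(W+n)$. The length is $O(N)$.

*Step 5: patching.* Cover $[-R,R]$ by finitely many knots $x_j$ with spacing $\beta\eta$. Choose $\eta$ so small that each function $t\mapsto\tau(x_j+\eta t)$ is holomorphic near the closed unit disk. With $y_j=[(x-x_j)/\e ta]_{-\beta}^\beta$ understood as the clipping of $(x-x_j)/\eta$ to $[-\beta,\beta]$, we have
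$$\tau(x)=\sum_j(1-|y_j|/\beta)\,\tau(x_j+\eta y_j),\qquad|x|\le R.$$
After division by a constant, Steps 1–4 apply to each of these local functions. The remaining operations are boundedly many steps from B.2 and B.3. Choosing first $C_1$ and then $C_0$ large makes all errors at most $2^{-n}$. ∎

## Appendix C: Proof of Proposition 3.6

### C.1 Analytic functions

The function $f$ extends holomorphically and boundedly to a complex $\eta$-neighborhood of $X$. Divide $X$ into $O(W)$ equal intervals of length $\Delta\le\eta/W$, with endpoints $x_j$. Let $p_j$ be the Taylor polynomial of degree $k$ of $t\mapsto f(x_j+\Delta t)$.

By Cauchy's estimates, the $i$-th coefficient of $p_j$ is $O(W^{-i})$, and its error on $[-1,1]$ is $O(W^{-k})$. With $t_j=[(x-x_j)/\Delta]$, it follows that
$$f(x)=\sum_j(1-|t_j|)\,p_j(t_j)+O(W^{-k}),\qquad x\in X.$$
Take $k=O(m/\log W)$ large enough that the error is at most $2^{-m-1}$. Evaluate the $p_j$ in parallel by Horner's rule.

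This program has width $O(W)$ and length $O(k)$. Within distance 1 of the exact run, its signals and the Lipschitz constants of its steps are $W^{O(1)}$. Perturbations are therefore amplified by at most $W^{O(k)}=2^{O(m)}$. This proves (a).

### C.2 Roots

The curve $U$ may have points at which its derivative vanishes. We therefore need the analogue of (a) for $z\mapsto t=z^{1/\nu}$ on $[0,1]$, with $\nu\in\mathbb N$ fixed. Put $\theta=2^{-m}$ and
$$H(y)=\bigl[\theta^{-\nu}(z-y^\nu)\bigr]_0^1,\qquad y\ge0.$$
Then $H(y)=0$ for $y\ge t$, and $H(y)=1$ for $y\le t-\theta$. With $\Delta_i=W^{-i}$ and $y_0=0$, iterate
$$y_i=y_{i-1}+\Delta_i\sum_{j=1}^WH(y_{i-1}+j\Delta_i),\qquad1\le i\le\lceil m/\log W\rceil.$$

Let $d_i$ be the distance of $t-y_i$ from $[0,\Delta_i+\theta]$, so that $d_0=0$. We claim that $d_i\le d_{i-1}$. Write $e=t-y_{i-1}$.

- If $e<0$, all summands vanish.
- If $e>W\Delta_i+\theta$, all summands equal 1.
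- Otherwise, the sum lies between $(e-\theta)/\Delta_i-1$ and $e/\Delta_i$, so $d_i=0$.

The claim follows in each case.

One iteration takes boundedly many steps of width $O(W)$, with signals and Lipschitz constants $2^{O(m)}$. In a $Cm$-bit run, it therefore perturbs $z$ and $y_i$ by at most $\zeta=2^{O(m)-Cm}$. For large $C$, the arguments of $H$ remain positive. Interpreting $t$ as $\rho(z)^{1/\nu}$ for the current value of $z$, we obtain $d_i\le d_{i-1}+\zeta+\zeta^{1/\nu}$. The final error is thus $O(2^{-m})$. Increasing $m$ by a constant gives the required accuracy.

### C.3 Inverting the curve

Some coordinate of $U$, say $U_1$, is nonconstant. Near each $x_0\in[0,1]$, we can write
$$U_1(x)-U_1(x_0)=\pm G(x)^\nu,$$
where $G$ is analytic, $G(x_0)=0$, and $G'(x_0)\ne0$. Choose $\beta\in(0,1)$ such that the local inverse $G^{-1}$ is analytic on $[-\beta,\beta]$. For all $x\in[0,1]$ near $x_0$, one of the two candidates
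$$\Bigl[G^{-1}\Bigl(\pm\min\{\beta^\nu,|U_1(x)-U_1(x_0)|\}^{1/\nu}\Bigr)\Bigr]_0^1$$
equals $x$. By compactness, there is a fixed finite list of candidates $\xi_i\in[0,1]$, each a function of $U(x)$, one of which always equals $x$.

To select it, we use the Łojasiewicz inequality [17, Theorem 6.4]. If $f_1,f_2$ are analytic on $[0,1]^2$ and every zero of $f_1$ in the square is a zero of $f_2$, then $|f_2|^k\le C|f_1|$ there for some $k\in\mathbb N$ and $C>0$. Apply this to the squared Euclidean distance between $U(x)$ and $U(y)$, and to $x-y$. Distinguishing whether $|x-y|\le2^{-m-1}$ gives
$$|x-y|\le2^{-m-1}+\Lambda\|U(x)-U(y)\|,\qquad\Lambda=2^{O(m)}.$$
Consequently,
$$x-2^{-m-1}\le\min_i\bigl\{\xi_i+\Lambda\|U(\xi_i)-U(x)\|\bigr\}\le x.$$

The middle expression is built from $U(x)$ by boundedly many operations: affine maps, moduli, minima, maxima, roots, and fixed analytic functions. Each is Hölder continuous, with a fixed exponent and a constant $2^{O(m)}$. Precede each root and each analytic function by clipping to its domain. Evaluate these by C.1 and C.2 to accuracy $2^{-C'm}$, with $C'$ a large constant. The resulting program has width $O(W)$, length $O(m/\log W)$, and error at most $2^{-m}$. This proves (b). ∎

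## References

[1] W. Ou, P. Schenkel, and H. Bölcskei. Three quantization regimes for ReLU networks. arXiv:2405.01952, 2024.

[2] A. Yu. Kitaev. Quantum computations: algorithms and error correction. *Russian Mathematical Surveys* 52, 1997.

[3] A. W. Harrow, B. Recht, and I. L. Chuang. Efficient discrete approximations of quantum gates. *Journal of Mathematical Physics* 43, 2002.

[4] Y. Ding, J. Liu, J. Xiong, and Y. Shi. On the universal approximability and complexity bounds of quantized ReLU neural networks. *ICLR*, 2019.

[5] C. S. Güntürk and W. Li. Approximation of functions with one-bit neural networks. arXiv:2112.09181, 2021.

[6] I. Gühring and M. Raslan. Approximation rates for neural networks with encodable weights in smoothness spaces. *Neural Networks* 134, 2021.

[7] P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.

[8] S. Zhang, J. Lu, and H. Zhao. Deep network approximation: beyond ReLU to diverse activation functions. *Journal of Machine Learning Research* 25, 2024.

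[9] Z. Cheng, L.-L. Wang, and Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.

[10] B. Li, Z. Shen, H. Yang, and S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.

[11] Y. Cai. Vocabulary for universal approximation: a linguistic perspective of mapping compositions. *ICML*, 2024.

[12] M. Soltanalian. When can depth replace precision? A resource theory of quantized neural computation. arXiv:2607.23390, 2026.

[13] H. W. Lin, M. Tegmark, and D. Rolnick. Why does deep and cheap learning work so well? *Journal of Statistical Physics* 168, 2017.

[14] G. Estrin. Organization of computer systems: the fixed plus variable structure computer. *Proceedings of the Western Joint Computer Conference*, 1960.

[15] J. Milnor. *Dynamics in One Complex Variable*, 3rd edition. Princeton University Press, 2006.

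[16] J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. *Inventiones Mathematicae* 4, 1967.

[17] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* 67, 1988.
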